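# A Direct Proof of Computational Differential Privacy for the Corrected Two-party FDL Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we give a simpler proof of the main theorem of Meisingseth, Rechberger and Schmid (PoPETs 2025). The theorem says that, given an arithmetic black-box, a two-party protocol for adding geometric noise is $(\varepsilon,0)$-SIM\*-CDP against static active corruptions. It assumes that the modulus is large enough to prevent overflow and that the truncation and precision errors are negligible. The original proof passes through an intermediate mechanism and combines two bounds on statistical distance. We observe that the sampler rounds each of its biases *upwards*, so that its output probabilities can be compared with the ideal ones term by term. Three elementary inequalities then replace the intermediate mechanism and both bounds, with no loss in the error. Three formulas in the published text need correction, without which the theorem is false or ill-defined. We prove the corrected theorem in full, using no earlier lemma.

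**Keywords:** Differential privacy, Multiparty computation, UC-security, Geometric mechanism

## 1 Introduction

Computational differential privacy (CDP) [12] lets two distrusting dataholders use secure computation in place of a trusted curator. A difficulty is that the curator would like to add noise that no strict polynomial-time protocol can sample exactly. Meisingseth, Rechberger and Schmid [11], whose paper we call *MRS*, address this with the notion of SIM\*-CDP. It asks that the protocol UC-realise a possibly inefficient ideal functionality whose adversary has a differentially private view. Their main result, Theorem 6.1, is that a protocol built on the *finite-range discrete Laplace* (FDL) sampler of Eriguchi, Ichikawa, Kunihiro and Nuida (*EIKN*) [6] meets this definition. The ideal functionality there computes the truncated geometric mechanism.

**The existing proof.** The core of the theorem is that the real and ideal outputs are statistically close. MRS place a third mechanism, with noise truncated to a subrange, between the two. They then combine three facts:

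1. With exact Bernoulli trials, the sampler produces this third mechanism, as in EIKN.
2. Rounding the trials changes little, by a union bound (their Lemma 5.7).
3. Moving the truncation points changes little, by a computation with distribution functions (their Lemma 5.4).

**A direct comparison.** The sampler counts failed trials before the first success. Each trial compares random bits with a truncated bias, and *a tie counts as a success*. Rounding therefore never makes a failure more likely. An output is determined by a sign, a run of failures and at most one success, so at most one factor in its probability has been increased by rounding. This gives an upper bound on each real probability in terms of the ideal one. Upper bounds suffice, since both distributions have total mass one.

**The statement we prove.** Theorem 6.1 of MRS does not hold exactly as printed. The noise scale is inverted, one Bernoulli bias is wrong, and the ideal probabilities do not sum to one. Appendix A demonstrates each problem and gives its correction. We prove the corrected statement with the same generality of queries, adversaries and parameters. Section 2 spells out the modelling conventions it needs.

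**Contributions:**

- We bound the distance between the real and ideal outputs by a single finite sum, with no intermediate mechanism, coupling or distribution function (Section 3).
- We derive the corrected theorem from this bound, with a self-contained proof that covers the sampling circuit, the simulator and the privacy of the ideal mechanism (Section 4).

**Related works.** The only earlier proof of the theorem that we know is that of MRS. Our simulator is the standard one and is essentially theirs; the simplification lies in the analysis of the noise. The sampler, and the product identity that makes it work, are due to EIKN. Generating noise in MPC from XOR-combined coins and biased bits goes back to Dwork et al. [5]. The geometric mechanism, its range-restricted form and the ratio argument for its privacy are from Ghosh, Roughgarden and Sundararajan [10]. Balcer and Vadhan [1] study the mechanism on finite computers.

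Fu and Wang [8] compare secure samplers by treating truncation and bias errors separately, and they analyse a different bitwise sampler in [9]. A bound on the distance between the first successes of two close sequences of trials appears, for another purpose, in [2]. Bounding an advantage by one-sided pointwise inequalities is a familiar device, notably in Patarin's H-coefficient technique [4, 13]. What we add is the observation that the tie rule of this sampler makes such inequalities immediate.

## 2 Preliminaries and Notation

We identify $\mathbb Z_q$ with the integers in $[-q/2,q/2)$ and take absolute values in $\mathbb Z$. All parameters may depend on the security parameter $\kappa$. For a probability mass function $G$ we write $G(T)=\sum_{y\in T}G(y)$.

### 2.1 Secure Computation

We consider two parties and static active corruptions. An efficient protocol *UC-realises* a functionality [3] if every efficient adversary has an efficient simulator such that no efficient environment distinguishes the two worlds with non-negligible advantage. We use two functionalities from MRS.

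- **The arithmetic black-box $\mathcal F_{ABB}$** (see also [7]) stores bits and elements of $\mathbb Z_q$ supplied by the parties. It computes linear combinations and products of stored values and converts bits to elements of $\mathbb Z_q$. No command is executed unless every honest party issues it. Only the command Output reveals a value. It gives that value to the adversary, who then chooses between delivery and abort.
- **Secure function evaluation $\mathcal F^{\hat f}_{SFE}$** receives $x_1,x_2$ and draws one sample $y\leftarrow\hat f(x_1\|x_2)$. It gives $y$ to the corrupted party, who then chooses whether the honest party receives $y$ or $\perp$.

Commands are executed in the order that the protocol lists them. In both worlds, the adversary controls timing and learns when an honest party supplies its input, but not the value. If nobody is corrupted, both functionalities deliver the output without showing it to the adversary or offering an abort (see Appendix A).

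### 2.2 Differential Privacy

Let ADJ be a symmetric adjacency relation on databases $D=x_1\|x_2\in\mathbb Z_q^{2N}$. For a query $f:\mathbb Z_q^{2N}\to\mathbb Z_q$, put

$$f^{max}=\max_D|f(D)|,\qquad \Delta f=\max_{(D,D')\in\mathrm{ADJ}}|f(D)-f(D')|.$$

A randomised map $\mathcal M$ is *$(\varepsilon,0)$-SDP* if $\mathbb P(\mathcal M(D)\in T)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in T)$ for all adjacent $D,D'$ and all sets $T$.

The view of an adversary consists of its input, its coins and the messages it receives. As in MRS, its privacy is measured with respect to the honest party's input. Since an active adversary chooses its own input, we call two honest inputs adjacent if they give a pair in ADJ for every common input of the other party. For change-one adjacency, this just means that they differ in at most one entry.

*Definition 2.1 (SIM\*-CDP, reformulation from MRS).* A protocol is $(\varepsilon,0)$-SIM\*-CDP for $\mathcal F$ and ADJ if it UC-realises $\mathcal F$ and every ideal-world adversary has an $(\varepsilon,0)$-SDP view.

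## 3 A Direct Comparison with the Geometric Mechanism

Fix $\lambda>0$ and write

$$p=e^{-1/\lambda},\qquad g(z)=\frac{1-p}{1+p}\,p^{|z|}\quad(z\in\mathbb Z).$$

*Definition 3.1 (Truncated geometric mechanism).* For $m,y\in\mathbb Z_q$, let

$$G_m(y)=w(y)\,p^{|y-m|},$$

where $w(y)=\frac1{1+p}$ at the two endpoints of $\mathbb Z_q$ and $w(y)=\frac{1-p}{1+p}$ elsewhere. The mechanism $\hat f(D)$ outputs a sample from $G_{f(D)}$.

This is the distribution $g$ centred at $m$, with each tail collected at the corresponding endpoint. We need only two of its properties: $w$ does not depend on $m$, and $G_m(y)\ge g(y-m)$.

*Definition 3.2 (FDL procedure).* Let $B,d\ge1$ be integers, and put

$$\alpha_1=\frac{1-p}{1+p},\qquad \alpha_2=\dots=\alpha_B=1-p.$$

The public thresholds are $a_i=\lfloor2^d\alpha_i\rfloor$. We identify integers in $[0,2^d)$ with $d$-bit strings, most significant bit first. For two such strings $u,a$, let $h_0=0$ and $h_j=\bigvee_{t\le j}(u[t]\oplus a[t])$, and define

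$$\mathsf{Ber}(u,a)=1\oplus\bigoplus_{j=1}^d\big(u[j]\wedge(h_j\oplus h_{j-1})\big).$$

On input $r\in\{0,1\}^{Bd+1}$, the procedure $\mathsf{FDL}$ does the following.

1. Split $r$ into $d$-bit blocks $u_1,\dots,u_B$ and a last bit $s$.
2. Set $\beta_i=\mathsf{Ber}(u_i,a_i)$ for $i=1,\dots,B$.
3. Set $\ell=B-\sum_{i=1}^B(\beta_1\vee\dots\vee\beta_i)$ and output $(2s-1)\ell$.

The following is our only lemma. Its proof is in Appendix B.1.

**Lemma 3.3.** *Let $X=\mathsf{FDL}(r)$ for uniform $r$, and let $m$ be an integer with $|m|+B<q/2$. Then for every $T\subseteq\mathbb Z_q$,*

$$\big|\mathbb P(m+X\in T)-G_m(T)\big|\le\eta:=B2^{-d}+e^{-B/\lambda}.$$

## 4 The Protocol and Its Privacy

The protocol $\pi$ of MRS proceeds as follows, with party $P_i$ holding $x_i\in\mathbb Z_q^N$.

> **Initialisation.** Each $P_i$ inputs a uniform seed $\rho_i\in\{0,1\}^{Bd+1}$ to $\mathcal F_{ABB}$, which computes $r=\rho_1\oplus\rho_2$.
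>
> **Noise sampling.** The parties evaluate $\mathsf{FDL}(r)$ inside $\mathcal F_{ABB}$. The prefix-ORs and the bit $s$ are converted to $\mathbb Z_q$ before the final sum and product.
>
> **Finishing.** Each $P_i$ inputs $x_i$. The parties compute $f(x_1\|x_2)+\mathsf{FDL}(r)$ inside $\mathcal F_{ABB}$ and call Output on this value alone.

As in MRS, the protocol must be efficient. That is, $N$, $\log q$, $B$, $d$ and the size of an arithmetic circuit for $f$ are polynomial in $\kappa$. The ideal functionality need not be efficient.

**Theorem 4.1 (Theorem 6.1 of MRS, corrected).** *Let $f$ be deterministic, let $\pi$ be efficient, and suppose that $\lambda>0$ and $q>2f^{max}+2B$. In the $\mathcal F_{ABB}$-hybrid world, with static active corruptions and the conventions of Section 2, the following hold.*

*(a) Every efficient adversary has an efficient simulator for $\mathcal F^{\hat f}_{SFE}$ against which every environment has advantage at most $B2^{-d}+e^{-B/\lambda}$.*

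*(b) The view of every ideal-world adversary is $(\Delta f/\lambda,0)$-SDP.*

*In particular, if $\lambda\ge\Delta f/\varepsilon$ and both $B2^{-d}$ and $e^{-B/\lambda}$ are negligible in $\kappa$, then $\pi$ is $(\varepsilon,0)$-SIM\*-CDP for $\mathcal F^{\hat f}_{SFE}$ and ADJ.*

The proof is in Appendix B.2. The further hypothesis $B\le\lceil q/2\rceil-1$ of MRS follows from the bound on $q$. Their restriction of $\lambda$ to reciprocals of integers is not needed.

## 5 Conclusion and Outlooks

The privacy of the corrected FDL protocol in the hybrid world follows from a term-by-term comparison of the two distributions named in the theorem. The comparison is short because all rounding goes in one direction and each output involves at most one success. It would be interesting to know whether other secure samplers can be rounded so that their analysis becomes equally direct.

## A On the Printed Statement

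We correct three formulas of MRS. These remarks concern the published text; we have not examined the implementation.

**The scale.** Theorem 6.1 sets $\lambda=\varepsilon/\Delta f$, which should be $\Delta f/\varepsilon$. To see this, take $\varepsilon=1/2$ and a $\{0,1\}$-valued query that changes between two adjacent honest inputs. The printed choice gives $G_0(0)/G_1(0)=e^2>e^\varepsilon$. Theorem 4.1 allows every $\lambda>0$, so it still covers the printed choice when $\Delta f\le\varepsilon$.

**The biases.** Definition 5.5 sets $\alpha_i=1-\alpha_1$ for $i\ge2$, which should be $1-p$. With the printed value, $\lambda=1$ and $B=d=\kappa$, the probability that $|X|=1$ tends to $(2p/(1+p))^2\approx0.289$. The ideal probability is $2g(1)\approx0.340$, so an environment that knows the inputs has constant advantage.

**The endpoints.** Definition 5.1 gives the endpoints the weight $1/(e^{1/\lambda}+1)=p/(1+p)$. Since $\sum_{j\ge k}g(j)=p^k/(1+p)$ for $k\ge0$, the weight must be $1/(1+p)$ for the masses to sum to one.

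**Matters of interpretation.** We take the bit strings passed to the protocol to be the truncated biases, as in Definition 5.5 of MRS. Also, their Figure 3 bypasses the adversary when nobody is corrupted, whereas their Figure 5 states no such exception. The two must agree, or an abort would be possible in only one world. We follow Figure 3. The same proof applies if both functionalities instead always consult the adversary.

## B Proofs

### B.1 Proof of Lemma 3.3

*Proof.* In $\mathsf{Ber}(u,a)$, the bit $h_j\oplus h_{j-1}$ is 1 exactly when $j$ is the first position at which $u$ and $a$ differ. The output is 0 exactly when such a position exists and $u$ has a 1 there, that is, when $u>a$. Hence the $\beta_i$ are independent, with $\mathbb P(\beta_i=1)=(\lfloor2^d\alpha_i\rfloor+1)2^{-d}$. In particular,

$$\mathbb P(\beta_i=0)\le1-\alpha_i,\qquad \mathbb P(\beta_i=1)\le\alpha_i+2^{-d}.$$

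The magnitude $\ell$ is the number of leading zeros of $\beta_1,\dots,\beta_B$, and the sign is fair and independent of it. For $1\le k\le B$, a given sign followed by $k$ zeros thus has probability at most

$$\frac12\prod_{i\le k}(1-\alpha_i)=\frac{p^k}{1+p}.$$

For $k<B$, the event $\ell=k$ also requires $\beta_{k+1}=1$. Using $p/(1+p)\le\frac12$, we get

$$
\mathbb P(X=z)\le
\begin{cases}
\alpha_1+2^{-d}\;=\;g(z)+2^{-d}, & z=0,\\[4pt]
\dfrac{p^{|z|}}{1+p}\,(1-p+2^{-d})\;\le\; g(z)+\tfrac12\,2^{-d}, & 0<|z|<B,\\[10pt]
\dfrac{p^{B}}{1+p}\;\le\; g(z)+\tfrac12\,p^B, & |z|=B.
\end{cases}
$$

The terms added to $g(z)$ sum to $B2^{-d}+p^B=\eta$.

For $|z|\le B$, the integer $m+z$ lies in $\mathbb Z_q$ without reduction, and $g(z)\le G_m(m+z)$. Summing over those $z$ with $m+z\in T$ gives $\mathbb P(m+X\in T)\le G_m(T)+\eta$. The same inequality for the complement of $T$ gives the other direction. □

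### B.2 Proof of Theorem 4.1

*Proof.* If both parties are corrupted, the simulator runs the whole protocol itself and there is no honest input to protect. Assume therefore that some party is honest.

**(a)** The simulator runs the adversary $\mathcal A$ and relays its communication with the environment. It plays $\mathcal F_{ABB}$ and the honest parties, with all honest data and seeds set to zero. When Output is reached, it submits to $\mathcal F^{\hat f}_{SFE}$ the vector that the corrupted party has input. It hands the returned sample to $\mathcal A$ in place of the stored value and forwards $\mathcal A$'s decision on delivery. If nobody is corrupted, it simply lets delivery take place at this point. This simulator is efficient.

Fix the coins of $\mathcal A$ and of the environment. Before Output, nothing they receive depends on a stored value. Their interaction up to that point is therefore the same in both worlds and does not depend on any honest seed. If Output is never reached, the environment answers identically in both worlds.

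Otherwise, this interaction fixes the database $D$ and the seed of the corrupted party, if there is one. Given the released value $y$, both worlds continue identically, including the honest outputs. So there is one set $T$ such that, in either world, the environment outputs 1 exactly when $y\in T$.

In the ideal world, $y\sim G_{f(D)}$. In the hybrid world, $y=f(D)+\mathsf{FDL}(r)$, and $r=\rho_1\oplus\rho_2$ is uniform because an honest seed is uniform and independent of the other seed. Since $|f(D)|+B<q/2$, Lemma 3.3 bounds the advantage by $\eta$. Averaging over the fixed coins proves (a).

**(b)** Fix the input and coins of any ideal-world adversary, and consider two adjacent honest inputs. Nothing it sees before the sample depends on the honest input, so it acts identically in both cases up to that point. If it never receives a sample, the two views are equal.

Otherwise, the functionality is evaluated on adjacent databases, whose query values $m,m'$ satisfy $|m-m'|\le\Delta f$. The view is the same function of the sample $y$ in both cases, and

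$$\frac{G_m(y)}{G_{m'}(y)}=p^{|y-m|-|y-m'|}\le p^{-|m-m'|}\le e^{\Delta f/\lambda}.$$

Summing over the $y$ that lead to a given set of views, and then averaging over the coins, proves (b).

The final assertion follows from (a), (b) and Definition 2.1. □
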